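# Instance-Optimal Generalization Bounds for Quantum Learning via Quantum Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warsi, Dasgupta and Hayashi bounded the expected generalization error of a quantum learning algorithm in terms of three Rényi divergences, under five sub-Gaussianity conditions on the loss. We determine the largest error that these conditions allow, for every learner and up to a universal constant. Our bound never exceeds theirs and can be almost quadratically smaller. For every learner and every data state, some admissible loss attains at least $1/115$ of it. We also prove matching upper and lower bounds under only two of the five conditions, and under the global condition used in the more recent mutual information bound of the same authors. In the latter case our bound can tend to zero while the mutual information bound does not. The bounds combine a quantum Fisher information with a measured relative entropy. Their optimality rests on a dimension-free passage from the operator order to the spectral order.

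## I. Introduction

A quantum learner may stay correlated with its data in several ways. Its classical hypothesis depends on the sample, its quantum hypothesis may store further information, and both may be correlated with the quantum systems used for testing. Caro et al. [1] introduced a framework that covers all these effects and bounded the generalization error by information-theoretic quantities.

Their approach comes from classical learning theory, where the expected generalization error of a sub-Gaussian loss is controlled by the mutual information between sample and hypothesis [2], [3]. Later refinements use individual samples [4], Rényi divergences [5], and Orlicz spaces [6], [7].

In the quantum setting, Warsi, Dasgupta and Hayashi [8] revised the definition of the true loss. Their main result [8, Theorem 2] bounds the expected error by two quantum Rényi terms and one classical Rényi term. The same authors later obtained a bound in terms of a single quantum mutual information, under a global sub-Gaussianity condition [9, Theorem 1]. Zhou, Shiu and Liu [10] sharpened the bounds in probability of [8], and noted that a variance inequality from [11] also controls the quantum bias. Rey-Bellet [12] treats the complementary problem in which the observable is fixed and the state ranges over a Rényi ball.

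To our knowledge, none of these results determines how large the error of a given learner can be. The main contribution of this paper is to answer this question up to a universal constant. The central quantity is

$$\Theta(\Delta\|\sigma)=\inf_{\xi}\sqrt{J_\xi(\Delta)\,\bigl(1+D^{\mathbb M}(\xi\|\sigma)\bigr)},$$

where $\Delta$ is a difference of two states, $\xi$ is an auxiliary state, $J_\xi$ is the quantum Fisher information, and $D^{\mathbb M}$ is the measured relative entropy. The resulting bounds are *instance-optimal*. That is, a valid bound that depends on the loss only through its sub-Gaussian parameters cannot improve on ours by more than a constant factor, on any learner.

Our upper bound applies the Cauchy–Schwarz inequality relative to $\xi$ and then an entropy inequality. Bolley and Villani [13] used these two steps classically, with a fixed mixture in the role of $\xi$. For commuting operators and a single reference state, the matching lower bound is a form of classical Orlicz duality.

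The quantum lower bound needs a different argument, because the sub-Gaussian observables of [8] do not form a convex set. This distinguishes our problem from quantum exponential Orlicz spaces [14], which are built on the convex functional $L\mapsto\operatorname{Tr}e^{\log\sigma+L}$. We solve a convex relaxation and round its solution to an observable with the required spectral tails. The rounding loses a factor independent of the dimension.

**Table I.** Bounds on the expected error. The rates refer to Example 1, with $n$ training qubits and unit sub-Gaussian parameters.

| Conditions on the loss | Earlier bound | This paper | Attained for every learner within a factor |
|---|---|---|---|
| The five conditions of [8] | [8, Theorem 2]: $\Omega(n^{-1/2})$ | Theorem 1: $O(\sqrt{\log n}/n)$ | 115 |
| Two of these five | | Theorem 2(a): $O(n^{-1/2})$ | 90 |
| The global condition of [9] | [9, Theorem 1]: $\Omega(1)$ | Theorem 2(b): $O(n^{-1/2})$ | 90 |

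### Organization of the paper and contributions

- Section II collects definitions and known facts.
- Section III proves change of measure inequalities together with matching lower bounds. The rounding lemma is proved in the Appendix.
- Sections IV and V recall the learning framework and the bounds of [8], [9].
- Section VI proves the main theorems, derives individual-sample bounds for learners that process their examples collectively, and compares the bounds on two examples.

## II. Notations, Facts and Definitions

Hilbert spaces are finite-dimensional, alphabets are finite, and logarithms are natural. An observable is a Hermitian operator, and probability distributions are identified with diagonal states. We write $\mathbf 1\{A>t\}$ for a spectral projection of $A$, and $\rho\ll\sigma$ for inclusion of supports. For $A,B\succeq0$, let $F(A,B):=\|\sqrt A\sqrt B\|_1$. Throughout,

$$\kappa:=\sqrt{2/(1-e^{-2})}<1.521 .$$

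**Definition 1 (Sub-Gaussianity).** An observable $L$ is $\mu$-sub-Gaussian under a state $\sigma$ if

$$\log\operatorname{Tr}\bigl[\sigma e^{\lambda(L-\operatorname{Tr}[L\sigma]\mathbb I)}\bigr]\le\lambda^2\mu^2/2\qquad\text{for all }\lambda\in\mathbb R .$$

This is a property of the outcome distribution of $L$ in the state $\sigma$. It is preserved by $L\mapsto\pm L+c\mathbb I$.

**Definition 2 (Divergences).** We denote the quantum relative entropy by $D$, the classical Rényi divergence by $D^c_\alpha$, and the sandwiched Rényi divergence by $\tilde D_\alpha$. The measured divergences $D^{\mathbb M}$ and $D^{\mathbb M}_\alpha$ are the suprema of the classical divergences over all measurements. The modified sandwiched divergence of [8] is $\overline D_\alpha:=\tilde D_\alpha$ for $\alpha\ge1/2$, and $\overline D_\alpha(\rho\|\sigma):=\frac{\alpha}{1-\alpha}\tilde D_{1-\alpha}(\sigma\|\rho)$ for $\alpha<1/2$.

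**Definition 3 (Quantum Fisher information).** For a state $\xi$ and a Hermitian $\Delta$,

$$J_\xi(\Delta):=\sup_{L=L^\dagger}\bigl\{2\operatorname{Tr}[L\Delta]-\operatorname{Tr}[\xi L^2]\bigr\}=\sum_{a,b}\frac{2|\Delta_{ab}|^2}{\xi_a+\xi_b}.$$

The sum is written in an eigenbasis of $\xi$, with $0/0:=0$, and may be infinite. When it is finite, rescaling $L$ gives

$$(\operatorname{Tr}[L\Delta])^2\le J_\xi(\Delta)\operatorname{Tr}[\xi L^2].\tag{1}$$

**Fact 1 ([15]).** $D^{\mathbb M}(\xi\|\sigma)=\sup_{\omega\succ0}\{\operatorname{Tr}[\xi\log\omega]-\log\operatorname{Tr}[\sigma\omega]\}$.

**Fact 2 ([8, Section II], [16]).** The divergence $D^{\mathbb M}_\alpha$ satisfies data processing and is nondecreasing in $\alpha$, and $D^{\mathbb M}_{1/2}=-2\log F$. For $0<\alpha<1<\alpha'$,

$$D^{\mathbb M}_\alpha\le\overline D_\alpha,\qquad D^{\mathbb M}_\alpha\le D^{\mathbb M}\le D\le\overline D_{\alpha'} .$$

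**Fact 3.** Let $A,B,B'\succeq0$ and $\Pi=\mathbf 1\{A-B>0\}$. Then

$$\operatorname{Tr}[A(\mathbb I-\Pi)]+\operatorname{Tr}[B\Pi]\le F(A,B),\qquad F(A,B+B')\le F(A,B)+F(A,B').$$

The first inequality follows from the Powers–Størmer inequality [17]. The second follows from Rotfel'd's inequality $\operatorname{Tr}\sqrt{X+Y}\le\operatorname{Tr}\sqrt X+\operatorname{Tr}\sqrt Y$ for $X,Y\succeq0$ [18].

**Fact 4 (Hoeffding's lemma [19]).** A random variable with values in an interval of length $2\mu$ is $\mu$-sub-Gaussian.

**Fact 5.** Let $X$ be a real random variable with finitely many values.

(a) If $X$ is centered and $\mu$-sub-Gaussian, then $\mathbb E\,e^{X^2/(\kappa\mu)^2}\le e$.

(b) If $\mathbb E\,e^{X^2}\le c$, then $X$ is $\sqrt{1+\log c}$-sub-Gaussian.

*Proof.* For (a), average $\mathbb Ee^{\lambda X}\le e^{\lambda^2\mu^2/2}$ over $\lambda=\sqrt2g/(\kappa\mu)$, with $g$ standard normal. The right side becomes $(1-2/\kappa^2)^{-1/2}=e$.

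For (b), let $Q$ be the law of $X$. The weighted Pinsker inequality of [13] states that every distribution $P$ satisfies

$$\sum_x|x|\,|P(x)-Q(x)|\le\sqrt{2\bigl(1+\log\mathbb E_Qe^{X^2}\bigr)D(P\|Q)} .$$

Inserting this into the Gibbs formula gives

$$\log\mathbb E_Qe^{\lambda(X-\mathbb E_QX)}=\sup_P\{\lambda(\mathbb E_PX-\mathbb E_QX)-D(P\|Q)\}\le\lambda^2(1+\log c)/2 .\qquad∎$$

## III. Discussion on Change of Measure for Sub-Gaussian Observables

We want to know how large $\operatorname{Tr}[L(\rho-\sigma)]$ can be when $L$ is sub-Gaussian. We first recall the known estimates, which involve $D^{\mathbb M}$ and

$$R(\rho,\sigma):=\inf_{0<\alpha<1}\sqrt{2D^{\mathbb M}_\alpha(\rho\|\sigma)/\alpha}.$$

The function $R$ satisfies data processing. It is symmetric, because $D^{\mathbb M}_\alpha(\rho\|\sigma)/\alpha=D^{\mathbb M}_{1-\alpha}(\sigma\|\rho)/(1-\alpha)$. By this identity and monotonicity in $\alpha$, the ratio is always at least $D^{\mathbb M}_{1/2}$. Together with the choices $\alpha=1/2$ and $\alpha\uparrow1$, this gives

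$$-4\log F(\rho,\sigma)\le R(\rho,\sigma)^2\le-8\log F(\rho,\sigma),\qquad R(\rho,\sigma)^2\le2D(\rho\|\sigma).\tag{2}$$

**Lemma 1 (Measured form of the estimates in [1], [8]).** If $L$ is $\mu$-sub-Gaussian under $\sigma$, then $|\operatorname{Tr}[L(\rho-\sigma)]|\le\mu\sqrt{2D^{\mathbb M}(\rho\|\sigma)}$. If $L$ is also $\mu$-sub-Gaussian under $\rho$, then $|\operatorname{Tr}[L(\rho-\sigma)]|\le\mu R(\rho,\sigma)$.

*Proof.* Put $g=\operatorname{Tr}[L(\rho-\sigma)]$ and $\lambda=g/\mu^2$. The first claim follows from Fact 1 with $\omega=e^{\lambda L}$. For the second, let $p,q$ be the outcome distributions of $L$ under $\rho,\sigma$. Hölder's inequality gives

$$\sum_xp(x)^\alpha q(x)^{1-\alpha}\le\bigl(\mathbb E_pe^{-(1-\alpha)\lambda X}\bigr)^\alpha\bigl(\mathbb E_qe^{\alpha\lambda X}\bigr)^{1-\alpha}\le e^{-\alpha(1-\alpha)g^2/(2\mu^2)} .$$

Hence $D^{\mathbb M}_\alpha(\rho\|\sigma)\ge\alpha g^2/(2\mu^2)$. ∎

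Replacing $\rho$ by $(1-\varepsilon)\sigma+\varepsilon\rho$ multiplies $g$ by $\varepsilon$, whereas the bounds of Lemma 1 may shrink only like $\sqrt\varepsilon$. The next quantity is homogeneous in $\rho-\sigma$ and so avoids this loss.

**Definition 4.** For a state $\sigma$ and a Hermitian $\Delta$ supported on $\operatorname{supp}\sigma$, let

$$\Theta(\Delta\|\sigma):=\inf_{\xi\ll\sigma}\sqrt{J_\xi(\Delta)\bigl(1+D^{\mathbb M}(\xi\|\sigma)\bigr)},$$

where the infimum is over states $\xi$. The value is finite and is unchanged if we restrict the space to $\operatorname{supp}\sigma$.

**Lemma 2 (Variational form).** If $\sigma\succ0$, then

$$\Theta(\Delta\|\sigma)=\max\bigl\{\operatorname{Tr}[L\Delta]\;:\;L=L^\dagger,\ \omega\succ0,\ L^2\preceq\log\omega,\ \operatorname{Tr}[\sigma\omega]\le e\bigr\}.\tag{3}$$

*Proof.* We may assume $\Delta\ne0$. Call the right side $v$. The feasible set is convex, since the square is operator convex and the logarithm is operator concave. It is compact, since the constraints force $\omega\succeq\mathbb I$ and bound both $\omega$ and $L$. By Fact 1,

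$$\sup\{\operatorname{Tr}[\xi\log\omega]:\omega\succ0,\ \operatorname{Tr}[\sigma\omega]\le e\}=1+D^{\mathbb M}(\xi\|\sigma).\tag{4}$$

Together with (1), this gives $v\le\Theta(\Delta\|\sigma)$.

The point $(L,\omega)=(0,2\mathbb I)$ is strictly feasible. Lagrange duality therefore provides $Y\succeq0$ such that

$$v=\sup_{L=L^\dagger}\ \sup_{\omega\succ0,\ \operatorname{Tr}[\sigma\omega]\le e}\bigl\{\operatorname{Tr}[L\Delta]-\operatorname{Tr}[YL^2]+\operatorname{Tr}[Y\log\omega]\bigr\}.$$

As $v$ is finite, $Y\neq0$. Write $Y=t\xi$ with $t>0$ and $\xi$ a state. Definition 3 and (4) give

$$v=\frac{J_\xi(\Delta)}{4t}+t\bigl(1+D^{\mathbb M}(\xi\|\sigma)\bigr)\ge\sqrt{J_\xi(\Delta)\bigl(1+D^{\mathbb M}(\xi\|\sigma)\bigr)}\ge\Theta(\Delta\|\sigma).\qquad∎$$

The constraints in (3) do not bound $\operatorname{Tr}[\sigma e^{L^2}]$, because the exponential is not operator monotone. Indeed, sub-Gaussianity is far from a convex condition. Under $|0\rangle\langle0|$, both $|0\rangle\langle1|+|1\rangle\langle0|$ and $m|1\rangle\langle1|$ are $1$-sub-Gaussian. For large $m$, their average has an outcome close to $m/2$ with probability of order $m^{-2}$.

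To control tails we use the spectral order of Olson [20]. For $N\succeq0$, let

$$\mathcal K(N):=\bigl\{K=K^\dagger:\ \mathbf 1\{|K|>t\}\preceq\mathbf 1\{N>t\}\ \text{ for all }t\ge0\bigr\}.$$

**Lemma 3 (Rounding).** If $L$ is Hermitian, $N\succeq0$ and $L^2\preceq N^2$, then $L/41$ is a convex combination of elements of $\mathcal K(N)$.

*Proof.* This is proved in the Appendix. ∎

**Lemma 4.** Let $\Delta$ be Hermitian, traceless and supported on $\operatorname{supp}\sigma$.

(a) If $L$ is $\mu$-sub-Gaussian under $\sigma$, then $|\operatorname{Tr}[L\Delta]|\le\kappa\mu\,\Theta(\Delta\|\sigma)$.

(b) There is an observable $K$ with $\operatorname{Tr}[\sigma e^{K^2}]\le e$ and $\operatorname{Tr}[K\Delta]\ge\Theta(\Delta\|\sigma)/41$. If $\Delta$ and $\sigma$ are block diagonal for an orthogonal decomposition of the space, then $K$ can be chosen block diagonal too.

*Proof.* (a) Put $L'=(L-\operatorname{Tr}[L\sigma]\mathbb I)/(\kappa\mu)$. Fact 5(a) gives $\operatorname{Tr}[\sigma e^{L'^2}]\le e$. By Fact 1, $\operatorname{Tr}[\xi L'^2]\le1+D^{\mathbb M}(\xi\|\sigma)$ for every state $\xi\ll\sigma$. Now apply (1) and use $\operatorname{Tr}\Delta=0$.

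(b) We work on $\operatorname{supp}\sigma$ and extend $K$ by zero. Let $(L,\omega)$ be optimal in (3), and let $N=\sqrt{\log\omega}$. By Lemma 3, some $K\in\mathcal K(N)$ satisfies $\operatorname{Tr}[K\Delta]\ge\operatorname{Tr}[L\Delta]/41$. Moreover,

$$\operatorname{Tr}[\sigma e^{K^2}]=1+\int_0^\infty2te^{t^2}\operatorname{Tr}\bigl[\sigma\mathbf 1\{|K|>t\}\bigr]dt\le\operatorname{Tr}[\sigma e^{N^2}]=\operatorname{Tr}[\sigma\omega]\le e .$$

In the block diagonal case, let $\Pi_x$ be the block projections. Conjugation by the unitaries $\sum_x\pm\Pi_x$ preserves the convex program (3). Averaging over them gives a block diagonal optimizer, and we apply Lemma 3 in each block. ∎

We can now settle the case of one reference state. For $\rho\ll\sigma$, let

$$\Gamma(\rho\|\sigma):=\min\Bigl\{\sqrt{2D^{\mathbb M}(\rho\|\sigma)},\ \kappa\,\Theta(\rho-\sigma\|\sigma)\Bigr\}.\tag{5}$$

**Lemma 5.** If $L$ is $\mu$-sub-Gaussian under $\sigma$, then $|\operatorname{Tr}[L(\rho-\sigma)]|\le\mu\,\Gamma(\rho\|\sigma)$. Conversely, some $K$ is $1$-sub-Gaussian under $\sigma$ and satisfies $\operatorname{Tr}[K(\rho-\sigma)]\ge\Gamma(\rho\|\sigma)/90$. It can be chosen block diagonal if $\rho$ and $\sigma$ are.

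*Proof.* The upper bound follows from Lemmas 1 and 4(a). By Fact 5(b), the observable of Lemma 4(b) is $\sqrt2$-sub-Gaussian. Divide it by $\sqrt2$ and use $41\sqrt2\,\kappa<90$. ∎

The conditions of [8] involve three states $\sigma_0,\sigma_1,\sigma_2$ at once. Write $R_{jk}=R(\sigma_j,\sigma_k)$, and put

$$r:=\min\{R_{02},\,R_{01}+R_{12}\},\qquad\bar\sigma:=\tfrac13(\sigma_0+\sigma_1+\sigma_2),$$

$$\Xi(\sigma_0,\sigma_1,\sigma_2):=\min\Bigl\{r,\ \kappa\sqrt{1+r^2}\;\Theta(\sigma_0-\sigma_2\|\bar\sigma)\Bigr\}.\tag{6}$$

**Lemma 6.** Suppose $R_{12}\le R_{02}<\infty$. Write $\Xi=\Xi(\sigma_0,\sigma_1,\sigma_2)$ and $\Delta=\sigma_0-\sigma_2$.

(a) If $L$ is $\mu$-sub-Gaussian under each of the three states, then $|\operatorname{Tr}[L\Delta]|\le\mu\,\Xi$.

(b) Some $K$ is $1$-sub-Gaussian under each of the three states and satisfies $\operatorname{Tr}[K\Delta]\ge\Xi/115$. It can be chosen diagonal if the three states are diagonal.

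*Proof.* (a) Let $m_j=\operatorname{Tr}[L\sigma_j]$, and let $\bar m$ be the average of these three numbers. Lemma 1 gives $|m_0-m_2|\le\mu r$. The hypothesis implies $R_{12}\le r$, so also $|m_1-m_2|\le\mu r$. The three means thus lie in an interval of length $2\mu r$. By Fact 4,

$$\operatorname{Tr}\bigl[\bar\sigma e^{\lambda(L-\bar m\mathbb I)}\bigr]\le e^{\lambda^2\mu^2/2}\cdot\frac13\sum_je^{\lambda(m_j-\bar m)}\le e^{\lambda^2\mu^2(1+r^2)/2}.$$

Lemma 4(a), applied under $\bar\sigma$, gives the second entry of (6).

(b) We distinguish three ranges of $r$.

**Case 1: $r\le1/4$.** Lemma 4(b) gives $K'$ with $\operatorname{Tr}[\bar\sigma e^{K'^2}]\le e$ and $\operatorname{Tr}[K'\Delta]\ge\Theta(\Delta\|\bar\sigma)/41$. Since $\sigma_j\preceq3\bar\sigma$, Fact 5(b) shows that $K=K'/\sqrt{2+\log3}$ is $1$-sub-Gaussian under each $\sigma_j$. The claim follows from

$$41\,\kappa\sqrt{17/16}\,\sqrt{2+\log3}<115 .$$

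**Case 2: $1/4<r\le8$.** The observable $K=2\cdot\mathbf 1\{\Delta>0\}-\mathbb I$ is $1$-sub-Gaussian under every state. By Fact 3, (2) and $1-e^{-x}\ge x/(1+x)$,

$$\operatorname{Tr}[K\Delta]\ge2\bigl(1-F(\sigma_0,\sigma_2)\bigr)\ge2\bigl(1-e^{-r^2/8}\bigr)\ge\frac{2r^2}{8+r^2}.\tag{7}$$

In this range the last expression is at least $r/17\ge\Xi/17$.

**Case 3: $r>8$.** We have $R_{02}\ge r$ and $\max\{R_{01},R_{12}\}\ge r/2$. Hence there is $a\in\{0,2\}$ with $R_{aj}\ge r/2$ for both $j\ne a$. Put $t=r/\sqrt{32}$ and $\Pi=\mathbf 1\{\sigma_a-\sum_{j\ne a}\sigma_j>0\}$. Fact 3 and (2) give

$$\operatorname{Tr}[\sigma_a(\mathbb I-\Pi)]+\sum_{j\ne a}\operatorname{Tr}[\sigma_j\Pi]\le\sum_{j\ne a}F(\sigma_a,\sigma_j)\le2e^{-t^2}.$$

Therefore $\operatorname{Tr}[\sigma_je^{(t\Pi)^2}]\le3$ for $j\ne a$, and $\operatorname{Tr}[\sigma_ae^{(t\Pi-t\mathbb I)^2}]\le3$. By Fact 5(b), $K=\pm t\Pi/\sqrt{1+\log3}$ is $1$-sub-Gaussian under all three states. As $t^2>2$, one of the two signs gives

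$$\operatorname{Tr}[K\Delta]\ge\frac{t(1-2e^{-2})}{\sqrt{1+\log3}}\ge\frac r{12}\ge\frac{\Xi}{12}.$$

In each case, diagonal states yield a diagonal $K$. ∎

## IV. Quantum Learning Framework

We use the framework of [1] with the true loss of [8]. A sample $S\sim P_S$ comes with a state $\rho(S)$ on $\mathcal H^{te}\otimes\mathcal H^{tr}$, whose test marginal is $\rho_{te}(S)$. Given $S=s$, the learner $\mathcal A_Q$ applies an instrument to the training system. It outputs a classical hypothesis $W$ and a quantum hypothesis on $\mathcal H^{hyp}$.

Let $P_{WS}$ be the resulting joint law. We discard letters of zero marginal probability. When $P_{WS}(w,s)>0$, let $\sigma(w,s)$ be the conditional state on $\mathcal H^{te}\otimes\mathcal H^{hyp}$, and let $\sigma_{hyp}(w,s)$ be its hypothesis marginal. Put $\sigma_{hyp}(w)=\mathbb E[\sigma_{hyp}(w,S)\mid W=w]$. We abbreviate

$$\sigma_0(w,s):=\sigma(w,s),\quad\sigma_1(w,s):=\rho_{te}(s)\otimes\sigma_{hyp}(w,s),\quad\sigma_2(w,s):=\rho_{te}(s)\otimes\sigma_{hyp}(w).$$

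When $P_{WS}(w,s)=0$, the states $\sigma_0$ and $\sigma_1$ may be chosen arbitrarily.

**Definition 5 (Expected generalization error [8]).** A loss is a family of observables $\hat L(w,s)\succeq0$ on $\mathcal H^{te}\otimes\mathcal H^{hyp}$. Its expected generalization error is

$$\overline{\mathrm{gen}}:=\mathbb E_{P_W\times P_S}\operatorname{Tr}[\hat L(W,S)\sigma_2(W,S)]-\mathbb E_{P_{WS}}\operatorname{Tr}[\hat L(W,S)\sigma_0(W,S)].$$

We also use the classical-quantum states

$$\Sigma:=\sum_{w,s}P_{WS}(w,s)\,|w,s\rangle\langle w,s|\otimes\sigma_0(w,s),\qquad\Sigma_\otimes:=\sum_{w,s}P_W(w)P_S(s)\,|w,s\rangle\langle w,s|\otimes\sigma_2(w,s).$$

The learner does not act on the test system. Hence $\Sigma_\otimes$ is the product of the marginals of $\Sigma$ on $S\,\mathrm{Te}$ and $W\,\mathrm{Hyp}$, and

$$I[S\,\mathrm{Te};W\,\mathrm{Hyp}]=D(\Sigma\|\Sigma_\otimes)=I[S;W]+\mathbb E_{P_{WS}}D(\sigma_0\|\sigma_2)<\infty .\tag{8}$$

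In particular, $\sigma_0(w,s)\ll\sigma_2(w,s)$ whenever $P_{WS}(w,s)>0$.

## V. Discussion on Previous Works

Write $f_w(s):=\operatorname{Tr}[\hat L(w,s)\sigma_2(w,s)]$, and fix $\mu,\tau,\nu>0$. We divide the five conditions of [8, Assumptions 5 and 6] into two groups.

**Assumption 1.** Each $\hat L(w,s)$ is $\mu$-sub-Gaussian under $\sigma_2(w,s)$, and each $f_w$ is $\tau$-sub-Gaussian under $P_S$.

**Assumption 2.** Each $\hat L(w,s)$ is $\mu$-sub-Gaussian under $\sigma_0(w,s)$ and under $\sigma_1(w,s)$, and each $f_w$ is $\tau$-sub-Gaussian under $P_{S|W=w}$.

**Proposition 1 ([8, Theorem 2]).** Suppose Assumptions 1 and 2 hold. Let $\alpha,\gamma$ both lie in $(0,1)$ or both lie in $(1,\infty)$. Then

$$|\overline{\mathrm{gen}}|\le\mu\,\mathbb E_{P_{WS}}\!\left[\sqrt{\frac{2\overline D_\alpha(\sigma_0\|\sigma_1)}{\min\{\alpha,1\}}}+\sqrt{\frac{2\overline D_\alpha(\sigma_{hyp}(W,S)\|\sigma_{hyp}(W))}{\min\{\alpha,1\}}}\right]+\tau\,\mathbb E_{P_W}\sqrt{\frac{2D^c_\gamma(P_{S|W}\|P_S)}{\min\{\gamma,1\}}}.\tag{9}$$

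The later work [9] imposes one global condition instead.

**Assumption 3.** The observable $\mathbf L:=\sum_{w,s}|w,s\rangle\langle w,s|\otimes\hat L(w,s)$ is $\nu$-sub-Gaussian under $\Sigma_\otimes$.

**Proposition 2 ([9, Theorem 1]).** Under Assumption 3, $|\overline{\mathrm{gen}}|\le\nu\sqrt{2I[S\,\mathrm{Te};W\,\mathrm{Hyp}]}$.

## VI. Fisher Information Based Bounds on Expected Generalization Error

### A. Matching upper and lower bounds

With $\Xi$ from (6) and $\Gamma$ from (5), define

$$\begin{aligned}
\mathcal B_1&:=\mu\,\mathbb E_{P_{WS}}\,\Xi(\sigma_0,\sigma_1,\sigma_2)+\tau\,\mathbb E_{P_W}\,\Xi(P_{S|W},P_S,P_S),\\
\mathcal B_2&:=\mu\,\mathbb E_{P_{WS}}\,\Gamma(\sigma_0\|\sigma_2)+\tau\,\mathbb E_{P_W}\,\Gamma(P_{S|W}\|P_S),\\
\mathcal B_3&:=\nu\,\Gamma(\Sigma\|\Sigma_\otimes).
\end{aligned}$$

**Theorem 1 (Instance-optimal bound on the expected generalization error).** Fix any data distribution, any data states and any learner.

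(i) Every loss satisfying Assumptions 1 and 2 has $|\overline{\mathrm{gen}}|\le\mathcal B_1$.

(ii) For all orders $\alpha$ and $\gamma$, $\mathcal B_1$ is at most the right side of (9).

(iii) Some loss satisfying Assumptions 1 and 2 has $\overline{\mathrm{gen}}\ge\mathcal B_1/115$.

*Proof.* Definition 5 can be rewritten as

$$-\overline{\mathrm{gen}}=\mathbb E_{P_{WS}}\operatorname{Tr}\bigl[\hat L\,(\sigma_0-\sigma_2)\bigr]+\mathbb E_{P_W}\sum_sf_W(s)\bigl(P_{S|W}(s)-P_S(s)\bigr).\tag{10}$$

We first check the hypothesis of Lemma 6. Fix $(w,s)$ of positive probability. The channel $X\mapsto\rho_{te}(s)\otimes\operatorname{Tr}_{te}X$ sends $\sigma_0$ to $\sigma_1$ and fixes $\sigma_2$. Data processing gives $R_{12}\le R_{02}$, and $R_{02}$ is finite by (2) and (8). The hypothesis is immediate for the triple $(P_{S|W=w},P_S,P_S)$.

(i) Apply Lemma 6(a) inside both expectations in (10).

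(ii) By (6) and data processing,

$$\Xi(\sigma_0,\sigma_1,\sigma_2)\le R(\sigma_0,\sigma_1)+R\bigl(\sigma_{hyp}(w,s),\sigma_{hyp}(w)\bigr),\qquad\Xi(P_{S|W},P_S,P_S)\le R(P_{S|W},P_S).$$

Fact 2 and (2) give $R^2\le2\overline D_\alpha/\min\{\alpha,1\}$ for every order $\alpha$. For distributions, $\overline D_\gamma=D^c_\gamma$.

(iii) For each $(w,s)$ of positive probability, let $K_{w,s}$ be given by Lemma 6(b) for $(\sigma_0,\sigma_1,\sigma_2)$. Put $K_{w,s}=0$ for the other pairs. For each $w$, let the function $k_w$ be the diagonal observable given by Lemma 6(b) for $(P_{S|W=w},P_S,P_S)$. Define

$$\hat L(w,s):=\bigl(c-\tau k_w(s)\bigr)\mathbb I-\mu\bigl(K_{w,s}-\operatorname{Tr}[K_{w,s}\sigma_2(w,s)]\,\mathbb I\bigr),\tag{11}$$

where the constant $c$ is large enough to make all these operators positive.

Up to a multiple of $\mathbb I$, the operator $\hat L(w,s)$ equals $-\mu K_{w,s}$. The three quantum conditions therefore hold. The centering in (11) gives $f_w=c-\tau k_w$, so the two classical conditions hold as well. Substituting (11) into (10) yields

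$$\overline{\mathrm{gen}}=\mu\,\mathbb E_{P_{WS}}\operatorname{Tr}[K_{W,S}(\sigma_0-\sigma_2)]+\tau\,\mathbb E_{P_W}\sum_sk_W(s)\bigl(P_{S|W}(s)-P_S(s)\bigr)\ge\frac{\mathcal B_1}{115}.\qquad∎$$

**Remark 1.** The first entry of (6) is a Rényi estimate, and it is the reason for part (ii). Cases 2 and 3 of Lemma 6 show that this entry is already of the right order when $r>1/4$. The Fisher information term is needed for small $r$, which is the regime of learners whose error is small compared with $\mu$.

Assumption 2 concerns the states and posteriors produced by training, and it may be hard to verify. The next theorem dispenses with it.

**Theorem 2.** Fix any data distribution, any data states and any learner.

(a) Every loss satisfying Assumption 1 has $|\overline{\mathrm{gen}}|\le\mathcal B_2$, and some such loss has $\overline{\mathrm{gen}}\ge\mathcal B_2/90$.

(b) Every loss satisfying Assumption 3 has

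$$|\overline{\mathrm{gen}}|\le\mathcal B_3\le\nu\sqrt{2I[S\,\mathrm{Te};W\,\mathrm{Hyp}]},$$

and some such loss has $\overline{\mathrm{gen}}\ge\mathcal B_3/90$.

*Proof.* (a) For the upper bound, apply Lemma 5 inside both expectations in (10). For the lower bound, use (11) with $K_{w,s}$ and $k_w$ taken from Lemma 5.

(b) We have $-\overline{\mathrm{gen}}=\operatorname{Tr}[\mathbf L(\Sigma-\Sigma_\otimes)]$. The upper bounds follow from Lemma 5, (8) and $D^{\mathbb M}\le D$. Both states are block diagonal in $(w,s)$, so Lemma 5 provides a block diagonal $K$. For large $c$, the blocks of $\mathbf L=c\mathbb I-\nu K$ form the required loss. ∎

**Remark 2.** By Lemma 2, $\Theta$ is the value of a convex program. One need not solve it to obtain an upper bound. Any trial state $\xi$ may be used in Definition 4, and $D^{\mathbb M}$ and $D^{\mathbb M}_\alpha$ may be replaced by $D$ and $\overline D_\alpha$.

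### B. Bounds under an i.i.d. assumption on the data

Let $S=(Z_1,\dots,Z_n)$ be i.i.d. and $\rho(s)=\bigotimes_i\rho(z_i)$. Consider losses of the form

$$\hat L(w,s)=\frac1n\sum_{i=1}^nL_i(w,z_i),$$

where $L_i(w,z_i)$ acts on the $i$-th test system and the whole quantum hypothesis. These terms need not commute. In contrast to [8, Corollary 5], we do not require the learner or its hypothesis to factorize.

We use the individual-sample argument of [4]. Let $\mathcal A_i$ be the one-example learner that places its input in position $i$, prepares the other $n-1$ examples itself, and runs $\mathcal A_Q$.

**Corollary 1.** If each $L_i$ satisfies Assumption 1 for $\mathcal A_i$, then

$$|\overline{\mathrm{gen}}|\le\frac1n\sum_{i=1}^n\mathcal B_2(\mathcal A_i)\le\sqrt{\frac{2(\mu^2+\tau^2)\,I[S\,\mathrm{Te};W\,\mathrm{Hyp}]}{n}} .$$

Some such loss attains the middle expression within a factor $90$. Under Assumptions 1 and 2, the same statements hold with $\mathcal B_1$ and the factor $115$.

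*Proof.* The learners $\mathcal A_i$ and $\mathcal A_Q$ have the same $P_W$ and the same states $\sigma_{hyp}(w)$. By linearity, $\overline{\mathrm{gen}}$ is the average of the errors of the $\mathcal A_i$ with losses $L_i$. The first inequality and the lower bound follow by applying Theorem 2(a), or Theorem 1, to each $i$.

Both $\Gamma(\sigma_0\|\sigma_2)$ and $\Xi(\sigma_0,\sigma_1,\sigma_2)$ are at most $\sqrt{2D(\sigma_0\|\sigma_2)}$, and likewise for the classical terms. Jensen's inequality, the Cauchy–Schwarz inequality and (8) then give

$$\max\{\mathcal B_1(\mathcal A_i),\mathcal B_2(\mathcal A_i)\}\le\sqrt{2(\mu^2+\tau^2)\,I[Z_i\,\mathrm{Te}_i;W\,\mathrm{Hyp}]}.$$

The systems $Z_i\,\mathrm{Te}_i$ are in a product state. Strong subadditivity therefore gives $\sum_iI[Z_i\,\mathrm{Te}_i;W\,\mathrm{Hyp}]\le I[S\,\mathrm{Te};W\,\mathrm{Hyp}]$, and concavity of the square root finishes the proof. ∎

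### C. Comparison with earlier bounds

**Example 1 (A noisy quantum memory).** Let $S$ and $W$ be trivial. Let the data state $\Phi$ consist of $n\ge3$ Bell pairs shared between the test and training systems. With probability $\varepsilon=1/n$ the learner keeps its training qubits, and otherwise it outputs the maximally mixed state. With $\pi=\mathbb I/4^n$,

$$\sigma_0=\varepsilon\Phi+(1-\varepsilon)\pi,\qquad\sigma_1=\sigma_2=\pi,\qquad\Delta=\varepsilon(\Phi-\pi).$$

We first evaluate the earlier bounds. We have

$$\sqrt{1-\varepsilon}\le F(\sigma_0,\pi)\le\sqrt{1-\varepsilon}+2^{-n}\sqrt\varepsilon\le1-\varepsilon/4 .$$

By (2), $r=R(\sigma_0,\pi)$ satisfies $\varepsilon\le r^2\le4\log(3/2)$. So the right side of (9) is at least $\mu/\sqrt n$ for all orders, even with measured divergences.

The entropy of $\sigma_0$ is at most $(1-\varepsilon)\log4^n+\log2$. Hence $D(\sigma_0\|\pi)\ge\log2$, and the bound of Proposition 2 exceeds $\nu$. The variance bound noted in [10] involves $J_\pi(\Delta)=\varepsilon^2(4^n-1)$, which grows exponentially.

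For our bounds, take $\xi=(\Phi+\pi)/2$. All the operators commute, and

$$J_\xi(\Delta)\le2\varepsilon^2\|\Phi-\pi\|_1\le4\varepsilon^2 .$$

Since $\bar\sigma\succeq(2\varepsilon/3)\xi$, we have $D(\xi\|\bar\sigma)\le\log(3n/2)$. By convexity, $D(\xi\|\pi)\le n\log2$. Substituting in (6) and (5) gives

$$\mathcal B_1\le\frac{5\mu\sqrt{\log(5n)}}{n},\qquad\mathcal B_2\le\frac{4\mu}{\sqrt n},\qquad\mathcal B_3\le\frac{4\nu}{\sqrt n}.$$

These are the rates in Table I. The gain of $\Xi$ over $r$ is the largest possible apart from the logarithm, because (7) and Lemma 6(a) always give $\Xi\ge2r^2/(8+r^2)$.

**Example 2 (Binary tests do not suffice).** Another natural approach bounds each tail event of the loss by the best binary test. Let

$$h(t):=\max\bigl\{|\operatorname{Tr}[T(\rho-\sigma)]|:\ 0\preceq T\preceq\mathbb I,\ \operatorname{Tr}[T\sigma]\le e^{-t^2/2}\bigr\}.$$

If $L$ is $1$-sub-Gaussian under $\sigma$, integrating its two tails gives $|\operatorname{Tr}[L(\rho-\sigma)]|\le2\int_0^\infty h(t)\,dt$. This estimate can exceed $\Gamma(\rho\|\sigma)$ by an arbitrarily large factor.

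Take an orthonormal basis $|0\rangle,\dots,|k\rangle,|*\rangle$ and put $u_j=e^{-4^j}$. Let $\sigma$ be diagonal, with weight $u_j$ on $|j\rangle$ for $1\le j\le k$, weight $u_k$ on $|*\rangle$, and the remaining weight on $|0\rangle$. Let

$$|v\rangle=\sum_{j=1}^k2^{-j}|j\rangle,\qquad\rho=\sigma+u_k\bigl(|*\rangle\langle v|+|v\rangle\langle *|\bigr).$$

Then $\rho$ is a state, because $\sigma\succeq u_k\mathbb I$ and $\|v\|<1$. The projection onto $(|j\rangle+|*\rangle)/\sqrt2$ shows that $h(t)\ge u_k2^{-j}$ for $t\le2^j$. Hence $2\int_0^\infty h\ge ku_k$.

On the other hand, $\xi=|v\rangle\langle v|/\|v\|^2$ has $J_\xi(\rho-\sigma)=4u_k^2\|v\|^2$ and $D(\xi\|\sigma)=k/\|v\|^2$. Thus $\Gamma(\rho\|\sigma)\le2\kappa u_k\sqrt{k+1}$, and the ratio of the two estimates is unbounded in $k$.

## VII. Conclusion

We have determined the worst-case expected generalization error of every quantum learner, up to universal constants, under the sub-Gaussianity conditions of [8] and of [9]. Under each set of conditions, our bound is never larger than the earlier one and can be smaller by an unbounded factor.

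The optimality is over all losses that satisfy the stated conditions, so a particular loss with more structure may admit a smaller bound. We have not optimized the constants $41$, $90$ and $115$, which enter only the lower bounds.

## Appendix: Proof of Lemma 3

The operator $L$ is Hermitian and vanishes on $\ker N$. We may therefore restrict to $\operatorname{supp}N$ and assume $N\succ0$.

Round each eigenvalue of $N$ up to an integer power of $2$. This gives $M=\sum_k2^kQ_k$, where the $Q_k$ are orthogonal projections summing to $\mathbb I$. The operator $M$ commutes with $N$, and $N\preceq M\preceq2N$. Consequently,

$$L^2\preceq M^2,\qquad\tfrac12\mathcal K(M)\subseteq\mathcal K(N).$$

Since $0\in\mathcal K(N)$, it suffices to write $L$ as a nonnegative combination of elements of $\mathcal K(M)$ with total weight at most $20.5$.

Fix an orthonormal eigenbasis $e_1,\dots,e_d$ of $M$, with eigenvalues $m_1\le\dots\le m_d$. For $\mathcal I\subseteq[d]$, let $\Pi_{\mathcal I}$ be the projection onto $\operatorname{span}\{e_a:a\in\mathcal I\}$.

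**Step 1: A triangular decomposition.** Put $X=LM^{-1}$, so that $\|X\|\le1$. Define

$$L_0=\sum_kQ_kLQ_k,\qquad C=\sum_{j>k}Q_jXQ_k .$$

Then

$$L=L_0+CM+MC^\dagger.\tag{12}$$

Since $\|Q_kLQ_k\|\le2^k$, we have $L_0\in\mathcal K(M)$.

Triangular truncation can increase a norm by a factor depending on the dimension, but here the Hermiticity of $L$ prevents this. It gives $Q_jXQ_k=2^{j-k}Q_jX^\dagger Q_k$. With $U_\theta=\sum_ke^{ik\theta}Q_k$, expanding a geometric series shows that

$$X-C=\sum_{j\le k}2^{j-k}Q_jX^\dagger Q_k=\frac1{2\pi}\int_0^{2\pi}\frac{U_\theta X^\dagger U_\theta^\dagger}{1-e^{i\theta}/2}\,d\theta .$$

By the Cauchy–Schwarz inequality and Parseval's identity, the norm of this operator is at most $(\sum_{\ell\ge0}4^{-\ell})^{1/2}=2/\sqrt3$. Hence

$$\|C\|\le\beta:=1+2/\sqrt3 .$$

The entries $C_{ba}=\langle e_b|C|e_a\rangle$ vanish unless $b>a$. Each nonzero entry is an entry of $X$, so $|C_{ba}|\le1$.

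**Step 2: Some elements of $\mathcal K(M)$.** Let $\mathcal I\subseteq[d-1]$. Suppose the vectors $\{e_a,f_a:a\in\mathcal I\}$ are orthonormal, with $f_a\in\operatorname{span}\{e_b:b>a\}$. If $|c_a|\le1$, then

$$K=\sum_{a\in\mathcal I}m_a\bigl(c_a|f_a\rangle\langle e_a|+\bar c_a|e_a\rangle\langle f_a|\bigr)\in\mathcal K(M).\tag{13}$$

Indeed, $|K|=\sum_am_a|c_a|\bigl(|e_a\rangle\langle e_a|+|f_a\rangle\langle f_a|\bigr)$. If $m_a|c_a|>t$, then $m_b>t$ for all $b\ge a$. Both $e_a$ and $f_a$ then lie in the range of $\mathbf 1\{M>t\}$.

**Step 3: Completing a corner of $C$ to an isometry.** Let $\mathcal I\subseteq[d-1]$ and $\mathcal O\subseteq[d]$ be such that $\mathcal I$, $\mathcal I+1$ and $\mathcal O$ are pairwise disjoint. Put

$$B=\beta^{-1}\Pi_{\mathcal O}C\Pi_{\mathcal I}.$$

We show that $BM+MB^\dagger$ is the average of two elements of $\mathcal K(M)$.

As $\|B\|\le1$, the operator $\Pi_{\mathcal I}-B^\dagger B$ is positive semidefinite on the range of $\Pi_{\mathcal I}$. A QL factorization of its square root gives a lower triangular $G$ on this range. That is,

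$$G^\dagger G=\Pi_{\mathcal I}-B^\dagger B,\qquad Ge_a\in\operatorname{span}\{e_b:b\in\mathcal I,\ b\ge a\}\quad(a\in\mathcal I).$$

Extend $G$ by zero. Let $H=\sum_{a\in\mathcal I}|e_{a+1}\rangle\langle e_a|$ and $V_\pm=B\pm HG$.

The ranges of $B$ and $HG$ lie in the ranges of $\Pi_{\mathcal O}$ and $\Pi_{\mathcal I+1}$, which are orthogonal. Thus $V_\pm^\dagger V_\pm=B^\dagger B+G^\dagger G=\Pi_{\mathcal I}$. For either sign, the vectors $f_a=V_\pm e_a$ with $a\in\mathcal I$ are therefore orthonormal. They are orthogonal to the range of $\Pi_{\mathcal I}$, and $f_a\in\operatorname{span}\{e_b:b>a\}$. By (13),

$$K_\pm:=V_\pm M+MV_\pm^\dagger\in\mathcal K(M),\qquad\tfrac12(K_++K_-)=BM+MB^\dagger .$$

**Step 4: Averaging over corners.** We recover $C$ by random selection, as in the standard decoupling argument [21]. For $q\in\{0,1\}$, let $\mathcal J$ contain each $a\in[d]$ with $a\equiv q\pmod2$ independently with probability $1/2$. Set

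$$\mathcal I=\mathcal J\setminus\{d\},\qquad\mathcal O=\{b\in[d]:b\notin\mathcal J,\ b-1\notin\mathcal J\}.$$

These sets satisfy the requirements of Step 3. Let $B_q$ be the resulting random corner.

Fix $a\equiv q\pmod 2$ and $a<b\le d$. If $b=a+1$, the event $\{a\in\mathcal I,\ b\in\mathcal O\}$ is impossible. If $b\ge a+2$, exactly one of $b-1,b$ has parity $q$, and this index differs from $a$. The event then has probability $1/4$. It follows that

$$C=\sum_{a<d}C_{a+1,a}|e_{a+1}\rangle\langle e_a|+4\beta\,\bigl(\mathbb EB_0+\mathbb EB_1\bigr).$$

By (13), each of the two operators

$$T_q=\sum_{a<d,\ a\equiv q\ (\mathrm{mod}\ 2)}m_a\bigl(C_{a+1,a}|e_{a+1}\rangle\langle e_a|+\bar C_{a+1,a}|e_a\rangle\langle e_{a+1}|\bigr)$$

belongs to $\mathcal K(M)$. Substituting in (12) gives

$$L=L_0+T_0+T_1+4\beta\sum_{q\in\{0,1\}}\mathbb E\bigl[B_qM+MB_q^\dagger\bigr].$$

By Step 3, this is a finite nonnegative combination of elements of $\mathcal K(M)$. Its total weight is $3+8\beta=11+16/\sqrt3<20.5$, as required. ∎
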